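# Tightness from stationarity: An elementary proof of the optimal uncertainty bound for multivariate kernel regression under bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case error bounds for kernel regression are most useful when they are both exact and easy to optimize. Lahr, Scampicchio, Köhler and Zeilinger showed that, for noise in an intersection of ellipsoids, the exact bound is the infimum of Gaussian process confidence bounds over the noise parameters, and that every stationary parameter is globally optimal. Their proof uses a finite-dimensional reduction, strong duality and a change of dual coordinates. This paper proves the full theorem from one completed square and the extreme value theorem. At a stationary parameter, an explicit function consistent with the data attains the bound. A small inflation of the posterior variance forces a stationary parameter to exist, so the same computation also proves tightness.

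## I. Introduction

Safe learning-based control requires guarantees on the error of a learned model. For a latent function of bounded norm in a Reproducing Kernel Hilbert Space (RKHS), observed under bounded noise, the best guarantee is the largest value that the data cannot rule out. Scharnhorst et al. [2] compute this value by convex programming for point-wise bounded noise. For one quadratic noise constraint, it is an optimized Gaussian process (GP) confidence bound [3], [4]. Lahr et al. [1, Theorem 1] extend this description to several constraints and outputs, and show that the resulting objective is invex. All these proofs pass through Lagrange multiplier theory. To our knowledge, the only earlier proofs of the complete theorem are those in [1].

This paper gives a direct proof under the same assumptions (Section II). Its main idea is to obtain tightness from the computation that proves invexity (Section III). It needs no representer theorem, duality theorem or separation argument. Section IV compares the proof with earlier ones and credits the classical ideas it uses. The Appendix contains the whole argument.

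*Notation.* We write $\mathbb I_a^b\doteq\{a,\dots,b\}$ and $\|v\|_M^2\doteq v^\top Mv$. For a matrix-valued kernel $k$ and index sets $\mathbb I,\mathbb J$, the block matrix $[k(x_i,x_j)]_{i\in\mathbb I,j\in\mathbb J}$ is $K_{\mathbb I,\mathbb J}$. Norms and inner products without a subscript are those of the RKHS.

## II. Problem setting

The setting is that of [1]. An unknown function $f^{\rm tr}:\mathbb R^{n_x}\to\mathbb R^{n_f}$ is observed through

$$
y=Lf^{\rm tr}+w\in\mathbb R^N,\qquad Lf\doteq[c_i^\top f(x_i)]_{i=1}^N,
$$

with known inputs $x_i$ and measurement vectors $c_i$. The noise $w$ obeys $n$ quadratic constraints.

**Assumption 1.** There are known constants $\Gamma_j>0$ and matrices $P_j\succeq0$, with $\sum_{j=1}^nP_j\succ0$, such that $\|w\|_{P_j}^2<\Gamma_j^2$ for all $j\in\mathbb I_1^n$.

The latent function obeys one more.

**Assumption 2.** The function $f^{\rm tr}$ belongs to the RKHS $\mathcal H_k$ of a positive-semidefinite kernel $k:\mathbb R^{n_x}\times\mathbb R^{n_x}\to\mathbb R^{n_f\times n_f}$, and $\|f^{\rm tr}\|<\Gamma_0$ for a known $\Gamma_0>0$.

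In [1], the symbols $n,\Gamma_0,\Gamma_j,P_j$ are written $n_{\rm con},\Gamma_f,\Gamma_{w,j},P_j^w$. Inputs may repeat, and kernel matrices may be singular.

## III. Main result

Define the *slacks* of a function $f\in\mathcal H_k$ by

$$
r_0(f)\doteq\Gamma_0^2-\|f\|^2,\qquad r_j(f)\doteq\Gamma_j^2-\|y-Lf\|_{P_j}^2,\quad j\in\mathbb I_1^n .
$$

Call $f$ *feasible* if all its slacks are nonnegative. By assumption, all slacks of $f^{\rm tr}$ are positive. For a test input $x_{N+1}$ and a direction $h$, the optimal bound is

$$
\overline f_h\doteq\sup\{h^\top f(x_{N+1}) : f\in\mathcal H_k\text{ feasible}\}. \tag{1}
$$

This is the worst-case problem of [1], with the noise variable $w=y-Lf$ eliminated.

For $\sigma\in\mathbb R^n_{>0}$ and $C^\top\doteq\operatorname{blkdiag}(c_1^\top,\dots,c_N^\top)$, the matrices

$$
P_\sigma\doteq\sum_{j=1}^n\sigma_j^{-2}P_j,\qquad \hat K_\sigma\doteq C^\top K_{1:N,1:N}C+P_\sigma^{-1}
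$$

are positive definite. Throughout, we set $\sigma_0\doteq1$. The GP posterior mean and covariance at $x_{N+1}$, and the scaling factor, are given by

$$
\begin{aligned}
\mu_\sigma&\doteq K_{N+1,1:N}C\hat K_\sigma^{-1}y,\\
\Sigma_\sigma&\doteq K_{N+1,N+1}-K_{N+1,1:N}C\hat K_\sigma^{-1}C^\top K_{1:N,N+1},\\
\beta_\sigma^2&\doteq\sum_{j=0}^n\frac{\Gamma_j^2}{\sigma_j^2}-\|y\|^2_{\hat K_\sigma^{-1}} .
\end{aligned}
$$

Appendix A shows that the last expression is positive, and $\beta_\sigma$ denotes its positive root.

**Theorem 1** (Lahr et al. [1, Theorem 1]). Under Assumptions 1 and 2, fix any $x_{N+1}\in\mathbb R^{n_x}$ and $h\in\mathbb R^{n_f}\setminus\{0\}$, and set

$$
\overline f_h^{\,\sigma}\doteq h^\top\mu_\sigma+\beta_\sigma\sqrt{h^\top\Sigma_\sigma h}.
$$

Then:

i) $h^\top f^{\rm tr}(x_{N+1})\le\overline f_h^{\,\sigma}$ for every $\sigma\in\mathbb R^n_{>0}$;

ii) $\overline f_h=\inf_{\sigma\in\mathbb R^n_{>0}}\overline f_h^{\,\sigma}$;

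iii) the map $\sigma\mapsto\overline f_h^{\,\sigma}$ is invex, that is, its global minimizers on $\mathbb R^n_{>0}$ are exactly the zeros of its gradient.

The proof, given in the Appendix, studies the *inflated bound*

$$
U_\varepsilon(\sigma)\doteq h^\top\mu_\sigma+\beta_\sigma\sqrt{h^\top\Sigma_\sigma h+\varepsilon^2\sum_{j=0}^n\sigma_j^2},\qquad\varepsilon\ge0, \tag{2}
$$

for which $U_0(\sigma)=\overline f_h^{\,\sigma}$. Every stationary point of $U_\varepsilon$ yields a feasible function whose value is within $\varepsilon\sum_{j=0}^n\Gamma_j$ of the inflated bound. For $\varepsilon=0$, this gives iii). For $\varepsilon>0$, the function $U_\varepsilon$ tends to infinity as any $\sigma_j$ tends to $0$ or $\infty$. It therefore has a stationary point, which gives ii).

The proof also identifies the gradient and a worst-case function.

**Corollary 1.** In Theorem 1, suppose that $h^\top K_{N+1,N+1}h>0$. Let $\tau\doteq\beta_\sigma/\sqrt{h^\top\Sigma_\sigma h}$, and let $u_{\sigma,\tau}$ be the finite kernel expansion in (3) below. Then

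$$
\frac{\partial\overline f_h^{\,\sigma}}{\partial\sigma_j}=-\frac{r_j(u_{\sigma,\tau})}{\tau\sigma_j^3},\qquad j\in\mathbb I_1^n .
$$

If $\sigma$ is a minimizer, then $u_{\sigma,\tau}$ solves (1) with all $n+1$ constraints active.

*Proof.* Set $\varepsilon=0$ in (6)–(8) of Appendix A, and use Theorem 1, ii). ∎

*Illustrative example.* Take $N=n=n_f=1$, $f^{\rm tr}=0$, $y=0$ and $c_1=h=P_1=\Gamma_0=\Gamma_1=1$. Let $k(x_1,x_1)=k(x_2,x_2)=1$ and $k(x_1,x_2)=\kappa\in(-1,1)$. Then $\overline f_h=1$, attained by $k(\cdot,x_2)$, and

$$
U_\varepsilon(\sigma)^2=1+2\varepsilon^2+\frac{1-\kappa^2+\varepsilon^2}{\sigma^2}+\varepsilon^2\sigma^2 .
$$

For $\varepsilon=0$, there is no stationary point. For $\varepsilon>0$, there is one at $\sigma^4=1+(1-\kappa^2)/\varepsilon^2$. At this point $U_\varepsilon^2=1+2\varepsilon^2+2\varepsilon\sqrt{1-\kappa^2+\varepsilon^2}$, which tends to $1$ as $\varepsilon\to0$.

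## IV. Discussion

We now relate the argument to earlier proofs and to the ideas it borrows.

*1) Proofs of the full theorem.* The proof in [1, Appendices A–C] has five stages:

- reduction to finite dimensions by the representer theorem and a factorization of the Gram matrix;
- strong duality under Slater's condition;
- restriction to positive multipliers, by a theorem on closed convex functions;
- a second use of strong duality for a relaxed problem, which is solved with matrix square roots and inversion identities;
- a separate argument for iii), based on convexity of the dual function and a nonsingular change of coordinates.

The generalization in [1, Appendix E] also rests on strong duality and a change of coordinates.

Here, Lemma 1 does the algebra directly in $\mathcal H_k$, and one first-order condition (Lemma 2) serves both ii) and iii). The only compactness argument concerns a box in $\mathbb R^n_{>0}$, so limits of the bound at $\sigma_j=0$ or $\sigma_j=\infty$ are never computed. The proof also does not need $\Sigma_\sigma\succ0$, which is used for iii) in [1, Appendix B] and can fail for semidefinite kernels.

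*2) Proofs of special cases.* For $n=n_f=1$, statement ii) is proved in [3] by distinguishing cases according to the active constraints. In a sequential setting with one data constraint, Flynn and Reeb [4, Sections 4.2–4.4] derive the same type of bound from a Lagrangian in the RKHS, and obtain exactness from strong duality. The dual bound of [2] for point-wise noise is also obtained by Lagrangian duality, in different variables.

*3) Classical ingredients.* Lemma 1 is the usual completion of the square in kernel ridge regression [5], with a shifted prior mean. Weighted sums of quadratic constraints are standard in set-membership estimation [6] and appear in [1], [3], [4]. Differentiating while holding a maximizer fixed is the envelope argument, cf. [7].

In the language of duality, (4) maximizes a scaled Lagrangian with multipliers $\lambda_j=1/(2\tau\sigma_j^2)$. The inflation (2) then corresponds to an inverse barrier [8], [9], namely $\sum_j\varepsilon^2/(4\lambda_j)$, on these multipliers. Barriers have been used before to prove duality results by elementary calculus, notably in linear programming [10]. The contribution here is to absorb the barrier into the posterior variance, so that one identity proves all three statements. No result from these works is used in the proof.

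## V. Conclusions

The validity, tightness and invexity of the GP-based bound of [1] follow from a single quadratic identity. The proof covers multi-output, positive-semidefinite kernels and any finite number of noise constraints. It also expresses the gradient of the bound through the slacks of an explicit function, which is a worst-case function whenever that gradient vanishes.

## Appendix

### A. Auxiliary results for Theorem 1

Let $q\doteq k(\cdot,x_{N+1})h$. The reproducing property gives $h^\top f(x_{N+1})=\langle q,f\rangle$ and shows that the adjoint of $L$ is $L^*a=\sum_{i=1}^Na_ik(\cdot,x_i)c_i$. Hence $\hat K_\sigma=LL^*+P_\sigma^{-1}$, and

$$
m_\sigma\doteq h^\top\mu_\sigma=(Lq)^\top\hat K_\sigma^{-1}y,\qquad
v_\sigma\doteq h^\top\Sigma_\sigma h=\|q\|^2-\|Lq\|^2_{\hat K_\sigma^{-1}} .
$$

The quantities $m_\sigma$, $v_\sigma$ and $\beta_\sigma^2$ are smooth in $\sigma\in\mathbb R^n_{>0}$. For $\tau\in\mathbb R$, define

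$$
a\doteq\hat K_\sigma^{-1}(y-\tau Lq),\qquad u_{\sigma,\tau}\doteq\tau q+L^*a, \tag{3}
$$

so that $\langle q,u_{\sigma,\tau}\rangle=m_\sigma+\tau v_\sigma$.

**Lemma 1.** For all $\sigma\in\mathbb R^n_{>0}$, $\tau\in\mathbb R$ and $f\in\mathcal H_k$,

$$
\beta_\sigma^2+2\tau m_\sigma+\tau^2v_\sigma=2\tau\langle q,f\rangle+\sum_{j=0}^n\frac{r_j(f)}{\sigma_j^2}+\Delta_{\sigma,\tau}(f), \tag{4}
$$

where $\Delta_{\sigma,\tau}(f)\doteq\|f-u_{\sigma,\tau}\|^2+\|L(f-u_{\sigma,\tau})\|_{P_\sigma}^2\ge0$.

*Proof.* Put $g\doteq f-u_{\sigma,\tau}$. By (3), we have $f-\tau q=L^*a+g$ and $y-Lf=P_\sigma^{-1}a-Lg$. When the squared norms are added, the cross terms $\pm2a^\top Lg$ cancel:

$$
\|f-\tau q\|^2+\|y-Lf\|_{P_\sigma}^2=a^\top\hat K_\sigma a+\Delta_{\sigma,\tau}(f).
$$

The left side equals $\sum_{j=0}^n\sigma_j^{-2}\big(\Gamma_j^2-r_j(f)\big)-2\tau\langle q,f\rangle+\tau^2\|q\|^2$. On the right, $a^\top\hat K_\sigma a=\|y\|^2_{\hat K_\sigma^{-1}}-2\tau m_\sigma+\tau^2\|Lq\|^2_{\hat K_\sigma^{-1}}$. Rearranging gives (4). ∎

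Taking $\tau=0$ and $f=f^{\rm tr}$ in (4) shows that $\beta_\sigma^2>0$. Moreover, $v_\sigma>0$ whenever $q\ne0$. Indeed, if $v_\sigma\le0$, then (4) bounds $2\tau(\langle q,f\rangle-m_\sigma)$ from above uniformly in $\tau\in\mathbb R$. This forces $\langle q,f\rangle=m_\sigma$ for every $f$, and so $q=0$. Consequently, for $q\neq0$, the function $U_\varepsilon$ in (2) is smooth for every $\varepsilon\ge0$.

**Lemma 2.** Let $q\ne0$, $\varepsilon\ge0$ and $\sigma\in\mathbb R^n_{>0}$.

a) For every feasible $f$ and all $i,j\in\mathbb I_0^n$,
$$
U_\varepsilon(\sigma)\ge\langle q,f\rangle+\varepsilon\sqrt{r_i(f)}\;\frac{\sigma_j}{\sigma_i}.
$$

b) If $\nabla U_\varepsilon(\sigma)=0$, then $U_\varepsilon(\sigma)\le\overline f_h+\varepsilon\sum_{j=0}^n\Gamma_j$.

*Proof.* Write $s_\sigma\doteq\big(v_\sigma+\varepsilon^2\sum_{j=0}^n\sigma_j^2\big)^{1/2}$, so that $U_\varepsilon(\sigma)=m_\sigma+\beta_\sigma s_\sigma$. Subtracting $(\beta_\sigma-\tau s_\sigma)^2$ from both sides of (4) and rearranging gives, for all $\sigma$, $\tau$ and $f$,

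$$
2\tau\big(U_\varepsilon(\sigma)-\langle q,f\rangle\big)=\sum_{j=0}^n\left(\frac{r_j(f)}{\sigma_j^2}+\tau^2\varepsilon^2\sigma_j^2\right)+\Delta_{\sigma,\tau}(f)-(\beta_\sigma-\tau s_\sigma)^2. \tag{5}
$$

At the given $\sigma$, choose $\tau\doteq\beta_\sigma/s_\sigma>0$, so that the last term vanishes.

a) For feasible $f$, all remaining terms on the right of (5) are nonnegative. Their sum is at least

$$
\frac{r_i(f)}{\sigma_i^2}+\tau^2\varepsilon^2\sigma_j^2\ \ge\ 2\tau\varepsilon\sqrt{r_i(f)}\;\frac{\sigma_j}{\sigma_i}.
$$

Dividing by $2\tau$ proves a).

b) Choose also $f\doteq u_{\sigma,\tau}$, and differentiate (5) in $\sigma$ with this $\tau$ and this $f$ held fixed. Both $\Delta_{\sigma,\tau}(f)$ and $(\beta_\sigma-\tau s_\sigma)^2$ are smooth, nonnegative functions of $\sigma$ that vanish at the given point. Their gradients therefore vanish there, and

$$
\tau\sigma_j\frac{\partial U_\varepsilon}{\partial\sigma_j}(\sigma)=\tau^2\varepsilon^2\sigma_j^2-\frac{r_j(f)}{\sigma_j^2},\qquad j\in\mathbb I_1^n. \tag{6}
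$$

Next, since $U_\varepsilon(\sigma)=m_\sigma+\tau s_\sigma^2$ and $\langle q,f\rangle=m_\sigma+\tau v_\sigma$,

$$
U_\varepsilon(\sigma)-\langle q,f\rangle=\tau\varepsilon^2\sum_{j=0}^n\sigma_j^2. \tag{7}
$$

Inserting (7) into (5) yields

$$
\sum_{j=0}^n\frac{r_j(f)}{\sigma_j^2}=\sum_{j=0}^n\tau^2\varepsilon^2\sigma_j^2 .
$$

If $\nabla U_\varepsilon(\sigma)=0$, then by (6) these two sums agree term by term for $j\ge1$. They must then also agree for $j=0$, so

$$
r_j(f)=(\tau\varepsilon\sigma_j^2)^2\ge0,\qquad j\in\mathbb I_0^n. \tag{8}
$$

Thus $f$ is feasible, and $\langle q,f\rangle\le\overline f_h$. Since $r_j(f)\le\Gamma_j^2$ by definition, (8) also gives $\tau\varepsilon\sigma_j^2\le\Gamma_j$. Using both facts in (7) proves b). ∎

### B. Proof of Theorem 1

If $q=0$, then $h^\top f^{\rm tr}(x_{N+1})=\overline f_h=\overline f_h^{\,\sigma}=0$ for every $\sigma$, and all three statements hold. Assume from now on that $q\neq0$.

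*1) Proof of statements i) and ii).* Apply Lemma 2 a) with $\varepsilon=0$ and take the supremum over feasible $f$. Since $f^{\rm tr}$ is feasible,

$$
h^\top f^{\rm tr}(x_{N+1})\le\overline f_h\le\overline f_h^{\,\sigma}\qquad\text{for all }\sigma\in\mathbb R^n_{>0}. \tag{9}
$$

This proves i) and one inequality in ii).

Now let $\varepsilon>0$. All slacks of $f^{\rm tr}$ are positive, so Lemma 2 a) with $f=f^{\rm tr}$ bounds every ratio $\sigma_j/\sigma_i$ by a constant $M$ on the set $\{\sigma:U_\varepsilon(\sigma)\le U_\varepsilon(1,\dots,1)\}$. As $\sigma_0=1$, this set lies in the compact box $[1/M,M]^n$. The continuous function $U_\varepsilon$ therefore has a global minimizer $\sigma^\varepsilon$ on the open set $\mathbb R^n_{>0}$, and its gradient vanishes there. By (2) and Lemma 2 b),

$$
\inf_{\sigma\in\mathbb R^n_{>0}}\overline f_h^{\,\sigma}\le U_0(\sigma^\varepsilon)\le U_\varepsilon(\sigma^\varepsilon)\le\overline f_h+\varepsilon\sum_{j=0}^n\Gamma_j .
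$$

Letting $\varepsilon\to0$ proves ii). ∎

*2) Proof of statement iii).* The map $\sigma\mapsto\overline f_h^{\,\sigma}$ is smooth on an open set, so its gradient vanishes at every global minimizer. Conversely, if the gradient vanishes at $\sigma^\star$, then Lemma 2 b) with $\varepsilon=0$ gives $\overline f_h^{\,\sigma^\star}\le\overline f_h$. By (9), $\sigma^\star$ is a global minimizer. ∎
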